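# Lifted Forward Planning by Multiplying Linear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marwitz, Braun, Möller and Gehrke show that Foreplan, their planner for relational factored Markov decision processes with concurrent actions, runs in time polynomial in the number of objects. We give a short proof of this bound. Foreplan's transition probabilities are the coefficients of one product of linear forms. Multiplying it out gives the runtime, and reading it as an expectation gives exactness. Exactness, unlike the runtime bound, needs a hypothesis that the original paper omits: we give a fixed model with $2^n$ distinct optimal values on $n$ objects. We state the hypothesis and show that it can always be met when the variables are unary and the objects indistinguishable.

## 1 Introduction

A Markov decision process (MDP) over $n$ objects has exponentially many states, and acting on many objects at once gives it exponentially many actions. If the objects are indistinguishable, a planner can try to count them instead. Consider the town of Marwitz et al. [1], whose mayor fights an epidemic with travel bans. Give a citizen who will travel tomorrow with probability $p$ the linear form $(1-p)\xi_0+p\,\xi_1$, and multiply the forms of all citizens. The coefficient of $\xi_0^{n-j}\xi_1^j$ is the probability that $j$ citizens travel. The product has few monomials, so it is cheap to compute. It ignores the order of its factors, so the citizens' names are irrelevant. Our proof consists of these two observations.

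**Contribution.** The main theorem of [1], Theorem 5.4, says that Foreplan's runtime is polynomial in the number of objects and exponential in two structural parameters $c$ and $w$. We prove it for variables of any arity and for any relational cost graph (Theorem 4.1). One count replaces the separate bounds on the representation, the state and action spaces, and the linear program. The proof also covers the cost of computing the transition probabilities and their bit length, which the original analysis leaves out.

Marwitz et al. also claim that Foreplan is always exact, based on their Theorem 4.7. We do not prove this unrestricted claim, because it is false (Example 5.2 and Theorem 5.4). We prove exactness for *separable* models, which include their epidemic example (Theorems 3.6 and 5.1). Counting more variables jointly makes every unary model with indistinguishable objects separable (Corollary 5.3).

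**Related Work.** Counting identical components of an MDP is well established. Bäuerle [2, Theorem 3.3] proves that it preserves optimal values by coupling trajectories and passing through history-dependent policies. That theorem gives no runtime. Tu et al. [3, 4], following Gast et al. [5], formulate count aggregation for weakly coupled MDPs. Subramanian et al. [6], like Marwitz et al., obtain transition probabilities by summing multinomial weights over tables that count moves from old to new values. Our argument needs neither a coupling nor these tables. We mention the tables only to identify and time Foreplan's own loop.

The ingredients we use are known. The product is the generating function of a Poisson multinomial distribution [7]. Including one factor at a time is the method of Jiang et al. [8] for action-graph games. Transferring a solution of the Bellman equation is the usual bisimulation argument [9]. Binary relations are a known obstacle in lifted inference as well [10].

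**Structure.** Section 2 fixes the model. Section 3 writes Foreplan in terms of the product and proves exactness. Section 4 proves the runtime bound. Section 5 shows where the hypothesis for exactness holds and what fails without it.

## 2 Preliminaries

We state the standard results that we use and then recall the model of [1].

### 2.1 Markov Decision Processes

A finite MDP has states $s$, a nonempty set of actions in each state, transition probabilities $P(s'\mid s,a)$, rewards $R(s)$ and a discount factor $\gamma\in[0,1)$. Its optimal value function $V^*$ is the unique solution of the Bellman equation

$$V(s)=R(s)+\gamma\max_a\sum_{s'}P(s'\mid s,a)\,V(s'), \tag{1}$$

and choosing a maximizing action in every state gives an optimal policy. Also, $V^*$ is the unique minimizer of $\sum_sV(s)$ subject to $V(s)\ge R(s)+\gamma\sum_{s'}P(s'\mid s,a)V(s')$ for all $s$ and $a$ [11, Chapter 6]. A rational linear program can be solved in time polynomial in its bit length [12].

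### 2.2 Relational Factored MDPs

A *logvar* ranges over a finite domain of objects. A *parameterized random variable* (PRV), such as $\mathit{Sick}(M)$, stands for one ground variable per instantiation of its logvars. As in [1], variables are Boolean. Larger ranges only change the base 2 in our bounds.

**Definition 2.1 (rfMDP [1]).** A *relational factored MDP* consists of state PRVs, action PRVs, parfactors and local reward functions.

- A state $s$ assigns values to all ground state variables, and an action $a$ to all ground action variables.
- A *parfactor* is a table of nonnegative numbers. It is indexed by *inputs*, which are current-state or action PRVs, and an *output*, which is a next-state PRV. A constraint may restrict the instantiations of its logvars. The distribution $P(\cdot\mid s,a)$ is the normalized product of all instantiations of all parfactors.
- A *local reward function* is a table indexed by state PRVs. The reward $R(s)$ is the sum of all instantiations of these tables.

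Having one output per parfactor is the factorization that Foreplan assumes [1, Appendix A.5]. It makes the ground variables of $s'$ independent given $(s,a)$. We write $n$ for the number of objects and $L$ for the bit length of the model, including $\gamma$. All numbers are rational.

**Example 2.2 (Epidemic [1]).** The state PRVs are $\mathit{Sick}(M)$, $\mathit{Travel}(M)$ and $\mathit{Epidemic}$, and the action PRV is $\mathit{Restrict}(M)$. With primes marking outputs, the parfactors are

$$f_1(\mathit{Travel}(M),\mathit{Restrict}(M),\mathit{Travel}'(M)),$$
$$f_2(\mathit{Sick}(M),\mathit{Epidemic},\mathit{Sick}'(M)),\qquad f_3(\mathit{Travel}(M),\mathit{Epidemic}').$$

One local reward function reads $\mathit{Sick}(M)$ and another reads $\mathit{Travel}(M)$.

## 3 Foreplan: One Product of Linear Forms

Foreplan builds a small MDP on histograms and solves its linear program. We describe the histograms first and the transitions second.

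### 3.1 Representing States and Actions

**Definition 3.1 (Blocks).** The *relational cost graph* [1] joins two state PRVs if they share a logvar as inputs of one parfactor or as arguments of one local reward function. It has $c$ maximal cliques, the largest of size $w$. A *block* is a set of PRVs that are counted jointly. Foreplan's blocks are the maximal cliques, each extended by the action PRVs counted with it.

Action PRVs counted with no clique form blocks of their own, which we include in $c$. Let $b$ be the largest number of action PRVs in a block.

**Definition 3.2 (Histograms).** Instantiating the logvars of a block gives a *cell*, which is a tuple of ground variables. Let $h(s)_{i,x}$ be the number of cells of block $i$ whose state variables have joint value $x$. Let $k(s,a)_{i,x,u}$ be the number of these cells whose action variables have joint value $u$.

A *lifted state* $h$, or a *lifted pair* $k$, is any vector of nonnegative integers indexed in this way whose entries for each block add up to its number of cells. Summing $k$ over $u$ gives a lifted state $\bar k$.

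Let $\ell\ge1$ bound the number of logvars in a block, parfactor or local reward function, and put $N=n^\ell$. For blocks $B_1,B_2,\dots$, lifted states and pairs have at most

$$d=\sum_i2^{|B_i|}$$

entries, each in $\{0,\dots,N\}$. Foreplan's blocks satisfy $d\le c\,2^{w+b}$.

**Example 3.3.** The blocks of Example 2.2 are $\{\mathit{Sick}\}$, $\{\mathit{Travel},\mathit{Restrict}\}$ and $\{\mathit{Epidemic}\}$. Thus $c=3$, $w=b=\ell=1$ and $d=8$.

### 3.2 Obtaining the Value Function

Given a lifted pair $k$, Foreplan reads the following data off the model [1, Section 4.2 and Appendix A.5]:

- the reward $r(\bar k)$;
- for each block $i$, a division of its cells into *input buckets* $z$ of sizes $m_{i,z}$, according to the values of their inputs;
- for each bucket, the distribution $p_{i,z}$ of the next value of a representative cell.

The buckets come from the histogram of one block, or from a product of at most $\ell$ such histograms. A block therefore has at most $q=2^{\ell(w+b)}$ input buckets. Each look-up adds or multiplies at most $N$ entries per table and takes time polynomial in $N$, $L$ and $d$. Where $k$ does not determine the true data, [1] does not say what to use. Our runtime bound does not depend on that choice.

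Take an indeterminate $\xi_{i,y}$ for each block $i$ and each joint value $y$ of its state PRVs, and write $\xi^h=\prod_{i,y}\xi_{i,y}^{h_{i,y}}$. Define $F_k$ and its coefficients $Q$ by

$$F_k=\prod_{i,z}\Big(\sum_yp_{i,z}(y)\,\xi_{i,y}\Big)^{m_{i,z}}=\sum_{h'}Q(h'\mid k)\,\xi^{h'}. \tag{2}$$

There is one linear factor per cell, and its coefficients sum to 1. Hence $Q(\cdot\mid k)$ is a distribution on lifted states.

These coefficients are Foreplan's transition probabilities. For each block, Foreplan sums over all ways of distributing the input buckets among the next values, with multinomial weights, and it then multiplies over the blocks. That is the expansion of (2) by the multinomial theorem.

Foreplan thus returns the optimal value function $v$ of the *lifted MDP*. This MDP has the lifted states as states, the pairs $k$ with $\bar k=h$ as actions in $h$, transitions $Q$ and rewards $r$. To compare $v$ with $V^*$, we need the following hypothesis.

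**Definition 3.4 (Separability).** The blocks are *separable* if

1. every ground variable occurs exactly once among the cells;
2. $R(s)$ depends only on $h(s)$; and
3. for each block, the list of next-value distributions of its cells depends, up to order, only on $k(s,a)$.

For separable blocks, the data above are those of any ground pair with histogram $k$. Such a pair exists by condition 1. By conditions 2 and 3, its choice affects neither $r(\bar k)$ nor $F_k$.

**Example 3.5.** Suppose that two citizens will travel with probability $0.5$ and a third with probability $0.2$. Whichever citizens these are, their block contributes

$$(0.5\xi_0+0.5\xi_1)^2(0.8\xi_0+0.2\xi_1)=0.2\xi_0^3+0.45\xi_0^2\xi_1+0.3\xi_0\xi_1^2+0.05\xi_1^3.$$

**Theorem 3.6.** *For separable blocks, $V^*(s)=v(h(s))$ for every state $s$. An action $a$ is optimal in $s$ whenever $k(s,a)$ is optimal in $h(s)$.*

*Proof.* The monomial $\xi^{h(s')}$ has one factor $\xi_{i,y}$ per cell, where $i$ is the cell's block and $y$ is its next value. The cells are disjoint, so these factors are independent given $(s,a)$. Their expectations are the linear forms in (2). Therefore

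$$\mathbb E\big[\xi^{h(s')}\mid s,a\big]=F_{k(s,a)}.$$

Comparing coefficients shows that $h(s')$ has distribution $Q(\cdot\mid k(s,a))$.

Action values can be chosen cell by cell. So, as $a$ varies, $k(s,a)$ runs through exactly the lifted pairs with $\bar k=h(s)$. The Bellman equation of the lifted MDP now gives

$$\begin{aligned}v(h(s))&=r(h(s))+\gamma\max_{k:\,\bar k=h(s)}\sum_{h'}Q(h'\mid k)\,v(h')\\&=R(s)+\gamma\max_a\sum_{s'}P(s'\mid s,a)\,v(h(s')).\end{aligned}$$

Thus $v\circ h$ solves (1) and equals $V^*$, and the maximizers of the two lines correspond. ∎

## 4 Complexity Analysis

We now prove the main theorem. It does not assume separability.

**Theorem 4.1 (cf. [1, Theorem 5.4]).** *For every rfMDP, Foreplan's linear program can be built and solved in time*

$$(N+1)^{O(d)}L^{O(1)},\qquad d\le c\,2^{w+b}.$$

*With Foreplan's own way of expanding (2), the same bound holds with $d+q2^w$ in place of $d$. For fixed $\ell$, both runtimes are polynomial in the number of objects, of degree $c\,2^{O(w+b)}$.*

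*Proof.* Lifted states, lifted pairs, and the exponent vectors in any partial product of (2) all consist of at most $d$ integers from $\{0,\dots,N\}$. There are therefore at most $H=(N+1)^d$ of each.

For every $k$, multiply the at most $dN$ linear factors of $F_k$ one at a time. Each step takes $O(dH)$ arithmetic operations. Let $D$ be the product of the denominators in all these factors. Its bit length is polynomial in $N$, $L$ and $d$, and every coefficient of a partial product is a multiple of $1/D$ in $[0,1]$. Since $d,N\le H$, the linear program is written down, and hence solved, in time polynomial in $H$ and $L$.

Foreplan's own expansion has, for each block, one term per vector of at most $q2^w$ integers from $\{0,\dots,N\}$. These terms are again multiples of $1/D$ in $[0,1]$, and listing them costs a further factor of at most $(N+1)^{q2^w}$. ∎

The dependence on $c$ and $w$ has to appear in the degree. Indeed, $c$ disjoint cliques of $w$ unary PRVs already give $\binom{n+2^w-1}{2^w-1}^c$ lifted states, a polynomial in $n$ of degree $c(2^w-1)$. For fixed $\ell$ and $b$, the first bound therefore matches the size of Foreplan's output up to a constant factor in the exponent. The parameters $\ell$ and $b$ are implicit in [1], but the number of lifted pairs depends on both.

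## 5 Foreplan: When Counting Is Exact

We first show that separability can be established from the arguments of the tables, without looking at their entries. Call a collection of PRV occurrences *aligned* if none repeats a logvar, and any two that share a logvar lie in the same block and have the same argument list.

For each block, consider the parfactors whose outputs lie in it. Rename their logvars so that the outputs have a common list $\mathbf X$ of distinct logvars and every other logvar is private to its parfactor. We call the block *regular* if this is possible, the inputs of these parfactors are together aligned, and each input has all or none of its logvars in $\mathbf X$.

**Theorem 5.1.** *Suppose that there are no constraints, the blocks partition the PRVs, and the PRVs in each block have the same list of distinct logvars. If every block is regular and the arguments of each local reward function are aligned, then the blocks are separable.*

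*Proof.* Condition 1 is immediate. An aligned collection splits into groups with disjoint logvars, each group reading one cell. So the number of instantiations that give some of these cells prescribed values is a product of histogram entries.

Applied to each local reward function, this count gives condition 2. Applied to the inputs outside $\mathbf X$, it shows that a cell's next-value distribution is determined by $k(s,a)$ and the values of its inputs inside $\mathbf X$. Applied to the inputs inside $\mathbf X$, it shows that $k(s,a)$ determines how many cells have each combination of those values. Here a logvar of $\mathbf X$ that no input uses just contributes its domain size. This gives condition 3. ∎

Example 2.2 passes this test, so Foreplan solves it exactly. A small change to that example breaks exactness.

**Example 5.2.** Let a ban both stop travel and cure:

$$\mathit{Travel}'(M)=\mathit{Travel}(M)\wedge\neg\mathit{Restrict}(M),\qquad \mathit{Sick}'(M)=\mathit{Sick}(M)\wedge\neg\mathit{Restrict}(M).$$

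One local reward is $1$ per traveller, another is $-1$ per sick citizen, and $\gamma=1/2$. The relational cost graph has no edges, so Foreplan counts travellers and sick citizens separately. Suppose there is one of each. If they are different citizens, the mayor restricts the sick one and obtains the value $1$. If they are the same citizen, the two rewards cancel forever and the value is $0$. Foreplan assigns both states the same value.

For unary models, larger blocks repair this. Theorem 3.6 and the bound $(N+1)^{O(d)}L^{O(1)}$ apply to them, since neither proof uses that the blocks are cliques.

**Corollary 5.3.** *Suppose that every PRV has at most one logvar, distinct domains are disjoint, and permuting the objects of a domain preserves $P$ and $R$. Then the optimal value function and an optimal policy, both indexed by histograms, can be computed in time $(N+1)^{O(d)}L^{O(1)}$ with $d\le2^{c(w+b)}$.*

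*Proof.* Use one block for all PRVs over each domain and one for the parameterless PRVs, omitting empty blocks. Condition 1 holds. Two states, or two state-action pairs, with equal histograms differ by a permutation of the objects within their domains. This permutation preserves the reward and only reorders the cells' distributions, which gives conditions 2 and 3. The new blocks partition at most $c(w+b)$ PRVs, so $d\le2^{c(w+b)}$. ∎

With a binary PRV, no choice of polynomially many lifted states can work in general.

**Theorem 5.4.** *There is an rfMDP with fixed tables, $c=1$ and $w=2$ whose optimal value function takes at least $2^n$ distinct values on $n$ objects.*

*Proof.* Take the state PRVs $\mathit{Sick}$ and $\mathit{Friends}$, no action PRVs, $\gamma=1/2$, and a reward of $1$ per sick object. One parfactor keeps $\mathit{Friends}(X,Y)$ unchanged. The other has value $3$ if $\mathit{Friends}(X,Y)$, $\mathit{Sick}(Y)$ and $\mathit{Sick}'(X)$ all hold, and value $1$ otherwise.

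Consider the states in which $\mathit{Friends}(i,j)$ holds exactly for $j=i+1$. Object $i$ is sick in the next step with probability $3/4$ if $i<n$ and object $i+1$ is sick now, and with probability $1/2$ otherwise. Let $I\subseteq\{1,\dots,n\}$ be the initial set of sick objects. By induction on $t$, the probability that $i$ is sick at time $t$ is $4^{-t}\,\mathbf 1[i+t\in I]$ plus a term independent of $I$. Hence, for a constant $C$ independent of $I$, the value is

$$C+\sum_{j\in I}\sum_{t=0}^{j-1}8^{-t}=C+\frac87\Big(|I|-\sum_{j\in I}8^{-j}\Big).$$

The last sum lies in $[0,1)$. The value therefore determines $|I|$ and then that sum, whose digits in base 8 determine $I$. ∎

Neither counterexample relies on zero table entries. For each $n$, optimal values are continuous in the transition probabilities, so distinct values stay distinct when the zeros are replaced by sufficiently small positive numbers.

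## 6 Conclusion

Foreplan's transition probabilities are the coefficients of a product with one linear form per cell. Counting its monomials proves the polynomial runtime for every rfMDP. Independence of its factors proves exactness for separable blocks. Unary models with indistinguishable objects always admit such blocks, whereas a single binary relation can force exponentially many distinct values.
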